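# The Exact Worst Case of the Random Edge Rule on Three-Dimensional Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge12$ we determine the worst-case expected number $f(n)$ of pivot steps of the Random Edge rule on a 3-polytope with $n$ facets:
$$f(n)=\frac{4833(n-2)-\delta(n-2)}{3584}-1 .$$
The correction $\delta$ is explicit and has period 14 from $n=38$ on. The formula remains valid if non-simple polytopes are admitted. On simple polytopes the sharp linear bound also holds with high probability: it is exceeded by $x$ steps with probability at most $2e^{-cx^2/n}$.

## 1 Introduction

Under the Random Edge rule, the simplex algorithm leaves each vertex along an improving edge drawn uniformly at random. In high dimensions this may take superpolynomially many steps, both on abstract cubes (Matoušek and Szabó [5]) and on linear programs (Friedmann, Hansen and Zwick [2]). In dimension three the number of steps is linear, and one can ask for the worst case exactly.

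Consider a 3-polytope with $n$ facets and a linear objective function that takes distinct values on its vertices. Let $E(v)$ be the expected number of steps from the vertex $v$ to the minimum, and let $f(n)$ be the largest possible value of $E(v)$. For simple polytopes, Kaibel, Mechtel, Sharir and Ziegler [3] proved $1.3445\,n\le f(n)\le1.4943\,n$ for large $n$. Their journal paper [4] raises the lower coefficient to $1897/1408>1.3473$. They treated $n\le12$ by complete enumeration, finding $f(12)=1593/128$. We settle all remaining $n$, without assuming simplicity.

**Theorem 1.1.** *Let $n\ge12$ and $m=n-2$. Then*
$$f(n)=\frac{4833\,m-\delta(m)}{3584}-1,$$
*and this value is attained on a simple polytope. The number $\delta(m)$ is given by*

| $m \bmod 14$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\delta(m)$ | 0 | 45 | 62 | 58 | 33 | 15 | 60 | 77 | 52 | 27 | 30 | 47 | 85 | 60 |

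*with nine exceptions:*

| $m$ | 10 | 12 | 13 | 16 | 21 | 24 | 26 | 27 | 35 |
|---|---|---|---|---|---|---|---|---|---|
| $\delta(m)$ | 142 | 176 | 95 | 104 | 108.5 | 72 | 92 | 67 | 91 |

Our second result passes from the expectation to the distribution. Put $\lambda=4833/3584$.

**Theorem 1.2.** *There is an absolute constant $c>0$ such that, on every simple 3-polytope with $n$ facets and from every starting vertex, the number $\tau$ of pivot steps satisfies*
$$\Pr[\tau\ge\lambda n+x]\le2e^{-cx^2/n}\qquad(x\ge0).$$
*There are examples for which $(\tau-\lambda n)/\sqrt n$ tends to a nondegenerate centered normal law.*

Section 2 constructs the extremal examples, using the backbone, the vertex cuts and the flow computation of [3]. Section 3 shows by exchange arguments that a worst case is built from nested triangles, and then optimizes over such graphs. The case analysis for this optimization is in the appendix. Other local exchanges in cubic acyclic digraphs were used by Clément and Guyer [1] to count monotone paths. Theorem 1.2 is proved in Section 4.

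## 2 Lower Bounds

### 2.1 Pieces

A *diagram* is a finite acyclic digraph in which an edge may lack its tail (an *input*) or its head (an *output*). Each vertex is a *split* (one edge in, two out), a *merge* (two in, one out) or a *sink* (three in). For a vertex set $W$, let $\partial W$ consist of the edges with exactly one end in $W$, its *entries* and *exits*. We require
$$|\partial W|\ge3\quad\text{for every nonempty vertex set }W.\tag{1}$$

A *piece* is a set with $|\partial W|=3$. A sink-free piece is either a *split piece* (one entry) or a *merge piece* (two entries). Its *size* is its number of merges. Its *gain* from an entry is the expected number of its vertices that the walk visits after using that entry. The *flow* on an edge is the probability that the edge is used.

A *step* $(S,A)$ consists of a split piece $S$ and a disjoint merge piece $A$, joined as follows, with no directed path from $e$ to $A$. These edge names are kept throughout.

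```
x ---> [ S ] ---> e
         | u
         v
y ---> [ A ] ---> o
```

*Stacked* pieces are defined recursively. A single split or merge is stacked. If $S,A,C,S_0$ are stacked, then so are

- the merge piece $(S,A,C)$, in which $e$ and $o$ are the entries of the merge piece $C$;
- the split piece in which $x$ and $y$ are the exits of the split piece $S_0$.

Each operation replaces a vertex by a triangle and then expands the corners. So stacked pieces arise in simple polytopes by repeatedly cutting off vertices. Either orientation of a new triangle can be obtained by tilting the cutting plane.

For a given flow, the *loss* of a piece is
$$4833\cdot(\text{size})-3584\cdot(\text{expected number of its vertices visited}).$$
Losses are additive. The *loss vector* $(D,D',K)$ of a merge piece lists its losses when all flow uses the first entry, uses the second entry, or bypasses the piece. If flow $v$ uses the second entry and flow $b$ bypasses the piece, the loss is
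$$L(v,b)=(1-v-b)D+vD'+bK.$$
For $(S,A,C)$, the first entry is $x$.

The *profit* $P$ of a split piece is minus its loss at flow 1. Its *leak* is the smaller of its two exit probabilities; we also use the word for that exit.

### 2.2 The Examples

Let $G_1$ be a single merge. A *halving by $G_j$* appends a step to a split piece. In this step $x$ is the leak, $S$ is a single split, and $A=G_j$ with $y$ as its first entry. For a word $\omega$ over $\{1,2,3,4\}$, the *standard* piece $S_\omega$ arises from a single split by halving with $G_{\omega_1},G_{\omega_2},\dots$ in turn. Its leak is $2^{-|\omega|-1}$.

Write $[\omega;j,k]$ for $(S_\omega,G_j,G_k)$, where $e$ is the leak and $u,o$ are first entries. Its size is $j+k+\sum\omega_i$. We put $G_2=[\emptyset;1,1]$, $G_3=[1;1,1]$ and $G_4=[1;1,2]$. The loss vectors of $G_1,\dots,G_4$ are
$$r_1=(1249,1249,4833),\qquad r_2=(706,2498,9666),$$
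$$r_3=(163,7331,14499),\qquad r_4=(68,6788,19332).$$
Let $L_j$ be the function $L$ for $r_j$.

Define $\rho$ on $[0,\frac12]$ by linear interpolation between the *nodes* $0$ and $2^{-i}$, $1\le i\le10$, with $\rho(0)=0$ and the values in Table 1. Put $\rho(1-q)=\rho(q)$. This function is concave. Let
$$H_j(q)=L_j(\tfrac q2,\tfrac q2)-3584q-\rho(q)+\rho(\tfrac q2),\qquad Z_j(q)=L_j(0,q),\qquad Y_j(q)=L_j(q,0).$$

**Table 1.** Values at $q=2^{-i}$. The function $Y_1$ is constantly 1249. The starred rows are defined in Section 3.3. They and the last two columns are rounded down.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\rho$ | 3584 | 3231 | 2430 | 1500 | 889 | 542 | 339 | 237.5 | 175 | 90 |
| $H_1$ | 0 | 0 | 95 | 526 | 846 | 1018 | 1133.5 | 1179.5 | 1160 | 1202 |
| $H_2$ | 1249 | 353 | 0 | 207 | 415 | 531 | 618.5 | 650.5 | 624 | 662 |
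| $H_3$ | 3394 | 1154 | 129 | 0 | 40 | 72 | 117.5 | 128.5 | 92 | 125 |
| $H_4$ | 4419 | 1619 | 314 | 45 | 15 | 12 | 40 | 42.25 | 1 | 32 |
| $H_*$ | 2498 | 1126 | 515 | 255 | 184 | 133 | 131 | 119 | 6 | 0 |
| $Z_1$ | 3041 | 2145 | 1697 | 1473 | 1361 | 1305 | 1277 | 1263 | 1256 | 1252 |
| $Z_2$ | 5186 | 2946 | 1826 | 1266 | 986 | 846 | 776 | 741 | 723 | 714 |
| $Z_3$ | 7331 | 3747 | 1955 | 1059 | 611 | 387 | 275 | 219 | 191 | 177 |
| $Z_4$ | 9700 | 4884 | 2476 | 1272 | 670 | 369 | 218.5 | 143.25 | 105 | 86 |
| $Z_*$ | 7731 | 4347 | 2655 | 1559 | 878 | 505 | 317 | 223 | 126 | 63 |
| $Y_2$ | 1602 | 1154 | 930 | 818 | 762 | 734 | 720 | 713 | 709 | 707 |
| $Y_3$ | 3747 | 1955 | 1059 | 611 | 387 | 275 | 219 | 191 | 177 | 170 |
| $Y_4$ | 3428 | 1748 | 908 | 488 | 278 | 173 | 120.5 | 94.25 | 81 | 74 |
| $Y_*$ | 1507 | 1283 | 1047 | 622 | 409 | 279 | 204 | 140 | 70 | 35 |

The *gap* of a split piece with leak $q$ is $\rho(q)-P$. A single split has gap 0, and a halving by $G_j$ adds $H_j(q)$. Hence $[\omega;j,k]$ has
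$$D=\sum_iH_{\omega_i}(2^{-i})+Z_j(q)+Y_k(q)-\rho(q),\qquad q=2^{-|\omega|-1}.\tag{2}$$

**Table 2.** The building blocks, evaluated by (2).

| size | piece | $D$ | size | piece | $D$ |
|---|---|---|---|---|---|
| 4 | [1;1,2] | 68 | 18 | [11234;3,4] | 33 |
| 10 | [111;3,4] | 142 | 19 | [11234;4,4] | 15 |
| 11 | [112;3,4] | 47 | 20 | [11244;4,4] | 60 |
| 12 | [113;3,4] | 176 | 21 | [112334;3,4] | 108.5 |
| 13 | [1113;3,4] | 95 | 22 | [112334;4,4] | 52 |
| 14 | [1123;3,4] | 0 | 23 | [112344;4,4] | 27 |
| 15 | [1124;3,4] | 45 | 24 | [112444;4,4] | 72 |
| 16 | [1124;4,4] | 104 | 26 | [1123344;4,4] | 92 |
| 17 | [11233;3,4] | 58 | 27 | [1123444;4,4] | 67 |

The blocks of sizes 4, 10 and 11 have the gains $43/8$, $1721/128$ and $1897/128$ of the configurations in [3, 4].

For $m\ge10$, the least total $D$ of a collection of blocks of total size $m$ is $\delta(m)$. Indeed, for the residues $0,1,\dots,13$ the cheapest collections have sizes
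$$14,\ 15,\ 11{+}19,\ 17,\ 18,\ 19,\ 20,\ 11{+}19{+}19,\ 22,\ 23,\ 19{+}19,\ 11,\ 17{+}23,\ 18{+}23,$$
padded with blocks of size 14. The nine exceptions are the values of $m$ too small for these collections. For them a single block is cheapest, except that $35=17+18$.

**Theorem 2.1.** *For $m=n-2\ge10$, some simple 3-polytope with $n$ facets has a vertex $v$ with $E(v)=(4833m-\delta(m))/3584-1$.*

*Proof.* Take a cheapest collection, with $k$ blocks. Regard the lowest vertex of a polytope as a merge, by ignoring an entering edge that carries no flow.

For $k\ge2$, the backbone of [3] is a simple polytope with $k+2$ facets and a directed path of $k$ merges ending at the lowest vertex. It arises from the tetrahedron ($k=2$) by repeatedly cutting off the first vertex of this path. Expand the $k$ merges into the blocks, so that the path uses their first entries. For $k=1$, expand the three lowest vertices of a tetrahedron into $S,A,C$.

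Every cut adds one facet and one merge, so there are $m+2$ facets. From the first vertex of the first block, the walk visits $(4833m-\delta(m))/3584$ vertices on average, and it takes one step fewer. ∎

## 3 Upper Bounds

### 3.1 Networks

A *network* is a diagram with one sink and no outputs. In its size and loss, the sink counts as a merge. The walk starts on an input, possibly a random one. The *value* is the expected number of vertices visited.

**Lemma 3.1.** *Every 3-polytope with $n$ facets yields a network of size $n-2$ with the following properties. If $v$ is not the highest vertex, then $E(v)+1$ is at most the value from some input. If $v$ is the highest vertex, then $E(v)$ is at most the value for the uniform distribution on some three inputs.*

*Proof.* Replace each non-extreme vertex of indegree $i$ and outdegree $k$ by a directed path of $i-1$ merges followed by $k-1$ splits. Attach its leaving edges in order of decreasing $E$-value of their heads. Their probabilities $\frac12,\frac14,\dots,2^{1-k},2^{1-k}$ are nonincreasing, so the weighted average of these values is at least the uniform one. Replace the lowest vertex by a path of merges ending in a sink.

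Splitting a vertex into two adjacent vertices of degree at least three preserves 3-connectivity (Tutte [7]). So (1) holds when we delete the highest vertex and keep its edges as inputs. By Euler's formula there are $n-3$ merges.

Induction from below shows that an edge which entered $v$ is followed by at least $E(v)+1$ visits on average. For the highest vertex, take the best three inputs. For any other $v$, we need such an edge to be an input. If it is not, delete all vertices that cannot be reached from it. Then restore the size by subdividing another input with new merges, each fed by one new input. ∎

Fix $m\ge1$ and one of the starting distributions $(1)$, $(\frac23,\frac13)$, $(\frac13,\frac13,\frac13)$. By (1), a network has no more splits than merges, so there are finitely many networks of size at most $m$. Call one *optimal* if it has maximum value and every vertex receives positive flow. Optimal networks exist, since deleting unvisited vertices preserves (1).

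We write $p(e)$ for the flow on $e$, and $h(e)$ for the expected number of vertices visited after $e$.

**Lemma 3.2.**

(a) *Any two pieces are nested or disjoint.*

(b) *Contracting a piece to a vertex, or substituting a piece for a vertex, preserves (1).*

(c) *Take two adjacent vertices and regroup their four other edges into two new pairs, one at each vertex. Then (1) persists, unless some piece avoiding both vertices has one of the new pairs in its boundary.*

*Proof.* Part (a) is the classical uncrossing argument. If pieces $W,W'$ overlap, the usual cut inequalities and (1) make both $W\cap W'$ and $W\setminus W'$ pieces. This is impossible, since every piece has an odd number of vertices.

In (b), contraction is clear. If $W$ meets a substituted piece $X$, then $|\partial W|\ge|\partial(W\cap X)|+|\partial(W\cup X)|-3\ge3$.

In (c), a set violating (1) contains exactly one of the two vertices. Removing this vertex restores (1). So both edges of its new pair end in the remaining set, and that set is a piece. ∎

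### 3.2 The Structure of Optimal Networks

A step $(S,A)$ is *pinned* if $e$ is an exit of a piece properly containing $S$. It is *blocked* if a piece $Q$ disjoint from $S\cup A$ has both $x,y$ or both $e,o$ in its boundary. In that case $Q\cup S\cup A$ is a piece.

Let $g$ be the gain of $S$, and let $t$ be the probability that a walk entering $S$ leaves by $e$. Let $a$ be the gain of $A$ from $u$. Put
$$\beta=g+t\,\bigl(h(e)-h(o)\bigr).$$

**Lemma 3.3.** *In an optimal network, a step that is not blocked has $\beta<0$ and is pinned.*

*Proof.* Move $S$ behind $A$: let $x$ enter $A$ in place of $u$, and insert $S$ into $o$, keeping $e$ as its other exit. The result is acyclic, and it is a network by Lemma 3.2. The value changes by $p(x)ta+p(y)\beta$. Hence $\beta<0$.

Now instead delete $S$, join $x$ to $u$, and make $e$ an input. The value changes by $p(x)(ta-\beta)>0$, so some set $W$ violates (1). Its boundary has changed, so $W$ contains the tail of $x$ and the head of $u$. Then $W\cup S$ was a piece with exit $e$. ∎

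A *funnel* is either the sink, or a step whose exits $e,o$ enter a smaller funnel. Every funnel is a piece with three entries.

**Theorem 3.4.** *In an optimal network every sink-free piece is stacked. The network is a disjoint union of a funnel and merge pieces.*

*Proof.* Let $X$ be a sink-free piece with more than one vertex. Regard its maximal proper subpieces as single vertices, in topological order.

Suppose a step among them is blocked by $Q$. Then $Q$ is not disjoint from $X$, as otherwise $|\partial(Q\cup X)|\le2$. So $Q\subset X$, and $X=Q\cup S\cup A$ by maximality. By induction, $X$ is stacked. We may therefore assume that no such step is blocked. By Lemma 3.3, the edge $e$ of each such step leaves $X$. Cases 1 and 2 show that this is impossible.

**Case 1: $X$ is a merge piece.** Its last vertex is a merge, which supplies the only exit. Its last split has two distinct merges as children. With the earlier one it forms a step whose edge $e$ stays in $X$, a contradiction.

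**Case 2: $X$ is a split piece.** Let $A$ be the first merge and $S$ the later of its two parents. They form a step, so $e$ leaves $X$. By (1), the last vertex of $X$ is a merge, and it supplies the other exit.

Every split other than $S$ has a split as a child, since otherwise it forms an unpinned step with its earlier child. So the splits form a single path ending at $S$. Let $S'$ precede $S$ on this path, with entry $w$ and exits $x,z$. Then $z$ enters a merge $B$. The edge $x$ leads to $B$, since otherwise $(S',B)$ is an unpinned step. Also $B\ne A$, since otherwise $S'$ blocks $(S,A)$.

Thus a path of merges runs from $A$ to $B$. Let $\sigma>0$ be the total gain from $u$ along this path, excluding $B$. Let $a_B$ and $a_B'$ be the gains of $B$ from the path and from $z$.

We may regroup the edges at $S',S$ into $\{w,u\}$ and $\{z,e\}$. Indeed, an obstructing piece for $\{z,e\}$ would overlap $X$, and one for $\{w,u\}$ would contradict the maximality of $A$. Both of the following changes perform this regrouping.

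*Case 2.a: $p(z)>p(u)$.* Exchange the heads of $u$ and $z$. If $a_B<a_B'$, also interchange the two entries of $B$. The value rises by at least $(p(z)-p(u))\sigma>0$.

*Case 2.b: $p(z)\le p(u)$.* The path brings more flow to $B$ than $z$ does. So $a_B\ge a_B'$, or interchanging the entries of $B$ would raise the value. Hence $h(z)<h(u)$. Move $S$ from $x$ onto $z$. With $\gamma(\cdot)=g+t(h(e)-h(\cdot))$, the value changes by $p(z)\gamma(z)-p(x)\gamma(u)$. This is positive, because $\gamma(z)>\gamma(u)$, $\gamma(u)=\beta-ta<0$ and $p(z)<p(x)$.

**The whole network.** Contract the largest funnel $F$ and the maximal sink-free pieces outside it. The pieces without exits are nested, so some topological order has all of them as final segments. Suppose a split remains, and let $S$ be the last one.

We first find an unpinned step $(S,A)$. If neither exit of $S$ leaves a larger piece, take the earlier child as $A$. Otherwise some exit, which we call $u$, leaves the smallest piece $W\supsetneq S$. This piece contains the sink. One of its entries leads to $S$, and a walk along $u$ must return by a different entry. So $u$ is the only exit of $W$. It enters a merge $A$, and the other exit $e$ of $S$ leads only to vertices of $W$. Hence $(S,A)$ is an unpinned step.

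By Lemma 3.3 this step is blocked by some $Q$. By the maximality of $S$, the piece $Q$ contains the sink. If $x,y\in\partial Q$, then $x$ leads back to the only entry of $Q$, which gives a cycle. So $e$ and $o$ are entries of $Q$.

If the third edge of $\partial Q$ were an exit, it would be reachable from $e$ or $o$ and would lead back to $A$. This is impossible in a step. So $Q$ is a final segment. It contains no split outside $F$, and therefore, by counting edges, no merge outside $F$. Thus $Q=F$, and $S\cup A\cup F$ is a larger funnel, a contradiction. ∎

**Lemma 3.5.** *If some entry of the funnel of an optimal network has no flow, then an input without flow enters the sink. Deleting this input, and regarding the sink as a merge, turns the network into a tree of stacked merge pieces.*

*Proof.* Edges without flow are inputs. Let the first step of the funnel have entries $x,y$, and let $w$ be the third entry of the funnel. We have $p(x)>0$.

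Suppose $p(w)>0$, so that $p(y)=0$. Let $w$ enter $A$ in place of $y$. Send $o$ to whichever of the former heads of $o$ and $w$ has the larger $h$, and send $y$ to the other. This gives a funnel of larger value, a contradiction. Hence $p(w)=0$, and we repeat the argument in the next smaller funnel. ∎

### 3.3 The Losses of Stacked Pieces

Put
$$r_5=(964,2308,14499),\quad r_6=(1059,1955,14499),\quad r_7=(197,7000,22000),$$
$$r_8=(130,9666,24165),\quad r_9=(0,35840,64512).$$
The *mirror image* of a vector has its first two coordinates exchanged. Let $\mathcal R$ be the set of vectors that dominate, coordinatewise, a convex combination of $r_5,\dots,r_9$ and their mirror images. The starred rows of Table 1 are the minima over $5\le j\le9$.

Call a split piece *exceptional* if its gap is at least 81.5 and its leak is one of $\frac38,\frac5{16},\frac3{16},\frac5{32},\frac3{32}$.

**Proposition 3.6.**

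(a) *Every stacked merge piece other than $G_1,\dots,G_4$ has its loss vector in $\mathcal R$.*

(b) *Every stacked split piece has nonnegative gap. It is standard or exceptional if its gap is below 109, or if its gap is below 176 and its size is at most 9.*

(c) *A stacked piece $(S,A,C)$ of size $k$ has $D\ge0$. If $D<109$, then Table 2 has a block of size $k$ with no larger $D$. If $D<176$ and $k\le12$, then*
$$(k,D)\in\{(3,163),(4,68),(7,175),(10,142),(10,170),(11,47)\}.$$

The proof is in the appendix. Put $\ell=\min_{1\le j\le9}L_j$. By (a), a stacked merge piece loses at least $\ell(v,b)\ge0$, where $v$ is the smaller entering flow and $b$ is the bypassing flow. In particular,
$$\text{for }b\ge\tfrac18\text{ it loses at least }1249+3584b,\text{ and at least }706+8960b\text{ unless it is }G_1.\tag{3}$$
By (b), a stacked split piece has $P\le3584$. If it has size $s$ and receives flow $\varphi$, its loss is
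$$4833s(1-\varphi)-\varphi P.\tag{4}$$

### 3.4 Proof of Theorem 1.1

Let $m\ge10$. By Theorem 2.1 and Lemma 3.1, it suffices to bound $4833m-3584\cdot(\text{value})$ from below in optimal networks. We need $\delta(m)$ for a single starting input, and $3584+\delta(m)$ for the uniform distribution on three inputs.

**Case 1: one starting input.** By Lemma 3.5 the network is a chain of stacked merge pieces. Each receives the whole flow, through $x$ unless it is $G_1$. So the loss is a sum of values $D\ge0$.

This holds for every size bound. By linearity, *no network has negative loss under any starting distribution*. Since $3584+\delta(m)<4833$, we may assume from now on that the size is exactly $m$.

Suppose the loss is below $\delta(m)$. If $m\notin\{10,12\}$, then every piece has $D<109$. Proposition 3.6(c) then gives blocks of total size $m$ and total $D$ below $\delta(m)$, which is impossible. For $m=10$ and $m=12$, no combination from the list in 3.6(c) has size $m$ and loss below 142 and 176, respectively.

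**Case 2: the distribution $(\frac23,\frac13)$.** This case is auxiliary, and the size bound is arbitrary. The network is a tree, and the piece uniting the two flows loses at least $\ell(\frac13,0)=1249$. Taking mixtures, every network loses at least 1249 under any distribution on three inputs with all probabilities at most $\frac23$.

**Case 3.a: the uniform distribution, and some entry of the funnel has no flow.** The network is a tree. One piece $M_1$ unites two of the flows, and another piece $M_2$ adds the third. Together they lose at least
$$2443\tfrac23+1249=3584+108\tfrac23 .$$
This suffices unless $m\in\{10,12\}$, where a loss of 3760 is enough.

If $M_1\ne G_1$, this follows from (3). If $M_2\notin\{G_1,G_2\}$, it follows because $M_2$ then loses at least $L_6(\frac13,0)=1357\frac23$. Otherwise the remaining pieces have total size between 7 and 10. Each has flow on one entry only, so it loses at least its $D$. By 3.6(c) they lose at least 109 together.

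**Case 3.b: the uniform distribution, and each entry of the funnel has flow $\frac13$.** We show that the loss exceeds 3760. A merge piece outside the funnel would lose at least 3638 by (3), and the funnel loses at least 1249 by Case 2. So assume that the funnel is the whole network.

By (3) and (4), its first step loses at least 3991 unless $S$ and $A$ are single vertices. In that case it loses more than 1846 and leaves the flows $\frac12,\frac13,\frac16$.

If the split piece of the second step is not a single vertex, that step loses more than $624+1846$. Otherwise it loses more than 950 and leaves no flow above $\frac23$. The remaining funnel then loses at least 1249, and $1846+950+1249>3760$. ∎

## 4 Tail Bounds

The bound on the expectation has to be localized to every stretch of the walk. For a sink-free diagram and a starting input, the *surplus* is the expected number of vertices visited minus $\lambda$ times the size.

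**Lemma 4.1.** *Suppose that every vertex of a sink-free diagram leads to the output $o$, and that the walk reaches $o$ with probability $p\ge\frac23$. Then the surplus is at most $152(1-p)$.*

*Proof.* Suppose first that $o$ is the only output. Join many copies in series and append a sink. This network has nonnegative loss, so the surplus is at most 0.

Apply this to $(S,G,G)$, where $G$ is the block of size 14 and $S$ is any split piece. If $S$ has size $s$, gain $g$ and exit probability $t$ along $e$, we get $g+28\lambda(1-t)\le\lambda(s+28)$. Hence
$$g-\lambda s\le38t.\tag{5}$$

Now use induction on the number of outputs. An output $e\ne o$ leaves a split. Let $S$ be the largest split piece with exit $e$, and let $x$ and $u$ be its entry and its other exit. Delete $S$ and $e$, and join $x$ to $u$. As in Lemma 3.3, the maximality of $S$ preserves (1).

Put $\varphi=p(x)$ and $\varepsilon=\varphi t$, and let $r$ be the probability of reaching $o$ from $u$. The deletion raises $p$ by $\varepsilon r$. It lowers the surplus by $\varphi g-\lambda s-\varepsilon h(u)$, so it suffices to bound this by $152\varepsilon r$.

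- If $s=0$, then $\varphi g=2\varepsilon$. Each visited vertex sends the walk to an output other than $o$ with probability at most $\frac12$. So $h(u)\ge2(1-r)$, and the decrease is at most $2\varepsilon r$.
- If $s\ge1$ and $r\le\frac14$, then $\varphi(1-r)\le\frac13$ gives $\varphi\le\frac49$. Since $g\le2s+1\le3s$, we have $\varphi g\le\lambda s$.
- If $s\ge1$ and $r>\frac14$, then (5) bounds the decrease by $38\varepsilon\le152\varepsilon r$. ∎

Delete the highest vertex of a simple polytope. List the merges and the sink in topological order, and insert each split just before the first of them to which it leads, respecting the edges among splits. This gives a topological order $v_1,\dots,v_N$.

A *group* is a merge or the sink, together with the splits inserted before it. These splits lie on at most two directed paths, or three for the sink. Visiting probabilities halve along such a path, so a group receives at most 7 visits on average from any entry.

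Put
$$\xi_i=\mathbf 1[v_i\text{ is visited}]-\lambda\cdot\mathbf 1[v_i\text{ is a merge}].$$
Let $\mathcal F_i$ record the walk up to its first edge with head after $v_i$.

**Lemma 4.2.** *There is an absolute constant $\kappa\ge1$ such that $\mathbb E[\xi_{a+1}+\dots+\xi_b\mid\mathcal F_a]\le\kappa$ for all $a<b$.*

*Proof.* At constant cost we may assume that the interval consists of whole groups and omits the sink. Condition on the edge by which the walk arrives.

Among the edges with flow at least $\frac23$ and tail in the interval, let $o$ be the one with the latest tail. Let $X$ be the set of vertices of the interval that lead to $o$, with $X=\emptyset$ if there is no such edge. By Lemma 4.1, $X$ has surplus at most 51.

Let $X'$ be the rest of the interval, and let $k$ be its number of merges. Each of these merges has flow at most $\frac23$, since it either comes after the tail of $o$ or lies on no common path with $o$. The set $X'$ is covered by their $k$ groups.

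For a visited vertex $v\in X'$, let $s_v$ count the splits of $X'$ visited before $v$. Let $j_v$ count the merges of $X'$ visited up to and including $v$. A given path through $X'$ to $v$ has probability at most $2^{-s_v}$. The weights $2^{-j_v}$ of these paths sum to 1, as one sees by walking backwards from $v$ at random. So $\mathbb E[2^{s_v-j_v};\,v\text{ visited}]\le1$, and Cauchy–Schwarz gives
$$\mathbb E\bigl[2^{(s_v-j_v)/2};\,v\text{ visited}\bigr]\le\sqrt{\Pr[v\text{ visited}]}.$$
The right sides sum to less than 8 over each group.

Let $s,j$ be the counts at the last visited vertex of $X'$, or zero if there is none. Then $\mathbb E\,2^{(s-j)/2}\le8k+1$ and $\mathbb E j\le\frac23k$. By Jensen's inequality, the expected number of visits to $X'$ is at most
$$\tfrac43k+1+2\log_2(8k+1).$$
This is at most $\lambda k+O(1)$, because $\lambda>\frac43$. ∎

Exponential inequalities under two-sided bounds on conditional partial sums are known; see Peligrad, Utev and Wu [6]. Lemma 4.2 is one-sided, so we argue directly.

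*Proof of Theorem 1.2.* Take an interval of at most $L$ indices and condition on the past. Let $U$ be the sum of its $\xi_i$, with partial sums $U_i$, and put $R_i=\mathbb E[U-U_i\mid\mathcal F_i]\le\kappa$. Then
$$\mathbb E|R_i|\le2\kappa-\mathbb ER_i\le3\kappa-\mathbb EU.$$
Since $|\xi_i|\le2$,
$$\mathbb EU^2=\sum\mathbb E\xi_i^2+2\sum\mathbb E[\xi_iR_i]\le4L(\kappa'-\mathbb EU),\qquad\kappa'=1+3\kappa.$$
For $\theta=1/(4L)$ this gives
$$\mathbb Ee^{\theta U}\le1+\theta\,\mathbb EU+\theta^2\,\mathbb EU^2\le e^{\theta\kappa'}.$$
Multiplying over $\lceil N/L\rceil$ consecutive intervals, we obtain
$$\Pr\Bigl[\sum\xi_i\ge x\Bigr]\le\exp\bigl(-\theta(x-\kappa'-\kappa'N/L)\bigr).$$

For $4\kappa'\le x\le2N$, the choice $L=\lceil4\kappa'N/x\rceil$ bounds this by $\exp(-x^2/(64\kappa'N))$. For other $x$ the claim is trivial if $c$ is small. Finally, $N<2n$, and $\tau\ge\lambda n+x$ implies $\sum\xi_i\ge x$.

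In the examples of Theorem 2.1, all but a bounded number of blocks have size 14. The numbers of visits to these blocks are independent, identically distributed and nonconstant, with mean $14\lambda$. The central limit theorem gives the last assertion. ∎

## 5 Discussion

It was suggested in [3] that excluding nonplanar configurations might help to lower the upper bound. The sharp bound turns out not to need planarity. Our proof applies to every acyclic orientation, with one source and one sink, of a 3-connected graph, where $n$ is read as the number of edges minus the number of vertices plus two. Within this larger class, the maximum is still attained by repeatedly truncating a tetrahedron.

Theorem 1.2 is proved for simple polytopes only, since Lemma 3.1 compares expectations and not distributions. We have also not determined the best exponential rate for the event $\tau\ge\alpha n$ when $\lambda<\alpha<2$.

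## References

[1] F. Clément and D. Guyer, *Monotone paths on acyclic 3-regular graphs*, arXiv:2508.02108.

[2] O. Friedmann, T. D. Hansen and U. Zwick, *Subexponential lower bounds for randomized pivoting rules for the simplex algorithm*, Proc. 43rd STOC (2011), 283–292.

[3] V. Kaibel, R. Mechtel, M. Sharir and G. M. Ziegler, *The Random Edge rule on three-dimensional linear programs*, arXiv:math/0301076.

[4] V. Kaibel, R. Mechtel, M. Sharir and G. M. Ziegler, *The simplex algorithm in dimension three*, SIAM J. Comput. 34 (2005), 475–497.

[5] J. Matoušek and T. Szabó, *Random Edge can be exponential on abstract cubes*, Adv. Math. 204 (2006), 262–277.

[6] M. Peligrad, S. Utev and W. B. Wu, *A maximal $L_p$-inequality for stationary sequences and its applications*, Proc. Amer. Math. Soc. 135 (2007), 541–550.

[7] W. T. Tutte, *A theory of 3-connected graphs*, Indag. Math. 23 (1961), 441–455.

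## Appendix

We prove the three parts of Proposition 3.6 together, by induction on the number of vertices. Thus the proposition and (3) are available for proper subpieces. Throughout, $s$ is the size of the split piece $S$ of the step under consideration. A piece $G_j$ with $j\ge2$ is *reversed* if its second entry carries the larger flow. Reversal adds at least 1792 times the difference of the two flows to its loss.

### Proof of (b)

Appending a step to a split piece with leak $q$ increases the gap by the *excess*
$$\rho(p(e))-\rho(q)+(\text{loss of the step}).$$
Fix the step, and fix whether $x$ is the leak. Then the excess is concave in $q$ between consecutive nodes.

In the *wedge step*, $S$ and $A$ are single vertices and $x$ is the heavier exit. At $q=\frac12$ it coincides with the halving by $G_1$.

**Claim.** *At $q=0$ every excess is nonnegative. At $q=2^{-i}$ every step has excess at least $\theta_i$, where*
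$$\theta_1=\dots=\theta_5=176,\quad\theta_6=94,\quad\theta_7=82,\quad\theta_8=42,\quad\theta_9=\theta_{10}=0.$$
*The only exceptions are the halvings by $G_1,\dots,G_4$, with excess $H_j\ge0$, and the wedge step at $q=\frac14$, with excess 81.5.*

For $q=\frac12$ we regard $x$ as the heavier exit.

**Case 1: $x$ is the leak, $q\le\frac14$ and $s=0$.** If the step is not a halving by some $G_j$, there are two possibilities. Either $A$ is a reversed $G_j$, which adds at least 1120, or the excess is at least $H_*$. Table 1 shows $H_*\ge\theta_i$.

**Case 2: $x$ is the leak, $q\le\frac14$ and $s\ge1$.** By (4), $S$ loses more than 2728. The piece $A$ loses at least $\ell(q,0)$, since routing the bypassing flow through $A$ would only lower its loss. So at the nodes the excess is at least $2728+\ell(q,0)-\rho(q)\ge651$.

**Case 3.a: $x$ is the heavier exit and $s=0$.** The wedge step has excess
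$$\rho\bigl(\tfrac{1-q}2\bigr)-\rho(q)-543+1792q.$$
This is 0 at $\frac12$, is 81.5 at $\frac14$, and exceeds 746 at the other nodes. By (3), any $A\ne G_1$ adds at least 801.

**Case 3.b: $x$ is the heavier exit and $s=1$.** Here $S=S_1$, with profit 3231. The flow $p(e)$ bypasses $A$ and equals $\frac14(1-q)$ or $\frac34(1-q)$. In either case (3) bounds the excess below by
$$\rho\bigl(\tfrac{1-q}4\bigr)-\rho(q)-1086+7168q.$$
Its least value at a node is 305.5, at $q=\frac14$.

**Case 3.c: $x$ is the heavier exit and $s\ge2$.** Let $t$ be the exit probability of $S$ along $e$. By concavity, $\rho((1-q)t)\ge(1-q)\rho(t)$. By linearity, $A$ loses at least $(1-q)\ell(0,t)$. So the excess is at least $J(q)-\rho(q)$, where
$$J(q)=(1-q)\eta+4833sq,\qquad\eta=\operatorname{gap}(S)+\ell(0,t).$$

Since $S$ has $s+1$ splits, $t\ge2^{-s-1}$. By Table 1,
$$\text{standard pieces with leak }2^{-6},\ 2^{-7},\ 2^{-8},\ \le2^{-9}\text{ have gap at least }15,\ 27,\ 67,\ 109.\tag{6}$$
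If $t<2^{-7}$, then by induction $S$ is standard or has gap at least 109. These facts give the lower bounds on $\eta$ below. For each bound, the table shows the node at which $J-\rho-\theta_i$ is least.

| $s$ | 2 | 3 | 4 | 5 | 6–8 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|---|
| $\eta\ge$ | 1697 | 1059 | 611 | 369 | 210 | 172 | 109 |
| worst $i$ | 3 | 3 | 4 | 5 | 7 | 8 | 8 |
| $J\ge$ | 2693 | 2739 | 1781 | 1112 | 434 | 341 | 297 |
| $\rho+\theta_i$ | 2606 | 2606 | 1676 | 1065 | 421 | 279.5 | 279.5 |

This proves the claim. By concavity, every excess is nonnegative for every $q$. A stacked split piece is a single split followed by steps, so its gap is nonnegative and never decreases along the way.

Consider the first step that is not a halving by some $G_j$. Suppose it is not the wedge step at $\frac14$. By the claim and (6), it raises the gap to at least 109, and to at least 176 if $i\le5$. If $i\ge6$ and the gap was below 176, the piece already had size at least $1+1+1+3+3=9$. So it now has size at least 10.

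After the wedge step at $\frac14$, the leak is $\frac38$. Interpolating excesses between the adjacent nodes gives the following lower bounds on the gap.

| leak | gap | continuations that may stay below 176 | gap after any other step |
|---|---|---|---|
| 3/8 | 81.5 | wedge step to 5/16; halving by $G_1$ to 3/16 | 257 |
| 5/16 | 122 | halving by $G_1$ to 5/32 | 183 |
| 3/16 | 81.5 | halving by $G_1$ to 3/32 | 257 |
| 5/32 | 122 | none | 193 |
| 3/32 | 129 | none | 193 |

So such a piece is exceptional or has gap at least 176. ∎

### Proof of (c)

Let $q$ be the leak of $S$. We have
$$D=\operatorname{gap}(S)+\operatorname{loss}(A)+\operatorname{loss}(C)-\rho(q).$$
If $p(e)\ge\frac12$, then $D\ge3041+\ell(q,0)-\rho(q)\ge706$. Otherwise
$$D\ge\operatorname{gap}(S)+\psi(q),\qquad\psi(q)=\ell(0,q)+\ell(q,0)-\rho(q).$$
The function $\psi$ is concave between nodes. It equals $706,68,175,47$ for $i=1,2,3,4$, and it is nonnegative at the other nodes. So $D\ge0$. For exceptional $S$, interpolation gives $\psi\ge111$, and hence $D>192$. In the same way,
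$$A=C=G_1\quad\Longrightarrow\quad D\ge2498+3584q-P\ge\operatorname{gap}(S)+163.\tag{7}$$

Assume now that $D<109$, or that $D<176$ and $k\le12$. Then $S$ is standard by (b); if $s=10$ and $k=12$, use (7) as well. By (6) and the size bound in the proof of (b), $q=2^{-i}$ with $2\le i\le8$.

If $k\le12$, then $i\le4$. Otherwise Table 1 forces sizes at least $6,3,3$ for $S,A,C$. Then $S=S_{1113}$ and $C$ has size 3, so $D\ge95+109$.

A reversed $A$ or $C$ adds at least 896. If $A$ or $C$ is not among $G_1,\dots,G_4$, the starred rows and (6) give $D\ge181$ for $i\le4$ and $D\ge110$ for $5\le i\le8$. So (2) applies to our piece.

By Table 1, the pieces with $D<109$ are $G_4$ and the following.

| $\omega$ | $D$ of $[\omega;3,4]$ | $D$ of $[\omega;4,4]$ | $\omega$ | $D$ of $[\omega;3,4]$ | $D$ of $[\omega;4,4]$ |
|---|---|---|---|---|---|
| 112 | 47 | – | 112334 | 108.5 | 52 |
| 1113 | 95 | – | 112343 | – | 87 |
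| 1123 | 0 | 59 | 112344 | 83.5 | 27 |
| 1124 | 45 | 104 | 112434 | – | 97 |
| 11233 | 58 | 40 | 112444 | – | 72 |
| 11234 | 33 | 15 | 1123344 | – | 92 |
| 11243 | 103 | 85 | 1123444 | – | 67 |
| 11244 | 78 | 60 | | | |

The pieces with $109\le D<176$ and $k\le12$ are $G_3$, $[11;1,4]$, $[111;3,4]$ and $[112;3,3]$. They have $D=163,175,142,170$, respectively. ∎

### Proof of (a)

The set $\mathcal R$ contains the vectors
$$\mu_1=(581,4654,18250)\ge\tfrac12(r_5+r_7),\qquad\mu_2=(504,5124,19000)\ge\tfrac15(2r_5+3r_7),$$
$$\mu_3=(109,14029,30890)\ge\tfrac16(5r_8+r_9),\qquad\mu_4=(47,26418,49988)\ge\tfrac1{25}(9r_8+16r_9).$$
Let $(S,A,C)$ have size $k$ and loss vector $V=(D,D',4833k)$. Here $D'$ is $4833s$, plus the loss of $A$ from $y$, plus the loss of $C$ from $o$. Let $(\alpha,\alpha',\alpha'')$ be the loss vector of $C$, with $o$ as first entry.

**Case 1: $s\ge2$.** Then $D'\ge9666$.

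*Case 1.a: $k=4$.* Then $s=2$ and $A=C=G_1$. By the proof of (b), either $(q,P)$ is $(\frac18,2430)$ or $(\frac38,3326)$, or $S$ has gap at least 801. By (7), $D\ge516$, so $V\ge\mu_2$.

*Case 1.b: $k\ge5$ and $D\ge130$.* Then $V\ge r_8$.

*Case 1.c: $109\le D<130$.* By (c), $k\ge13$. Also $s\ge3$, because for $s=2$ part (b) and the values of $\psi$ give $D\ge175$. So $V\ge\mu_3$.

*Case 1.d: $D<109$.* The piece appears in the last table. If $s\ge7$, then $k\ge14$ and $D'\ge7\cdot4833+6788$, so $V\ge r_9$. Otherwise $D\ge47$, $k\ge11$ and $D'\ge4\cdot4833+7331$, so $V\ge\mu_4$.

**Case 2: $s=1$.** If $e$ is the heavier exit, (3) gives $V\ge(1860,4833,14499)\ge r_6$. If $e$ is the leak and $A\ne G_1$, it gives $V\ge(869,4833,19332)\ge\mu_1$. Otherwise
$$V=\bigl(\tfrac{3\alpha+\alpha'}4-1086,\ \alpha+6082,\ \alpha''+9666\bigr).$$
This map is affine and monotone, so it suffices to apply it to $r_1,\dots,r_9$ and their mirror images. The vectors $r_1$ and $r_2$ give $G_3$ and $G_4$. The images of $r_5$ and $r_6$ dominate $r_7$. All other images dominate $(645,6082,19332)\ge\mu_1$.

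**Case 3: $s=0$.** Let $(\zeta,\zeta',\zeta'')$ be the loss vector of $A$, with $y$ as first entry. The mirror image of $V$ is $V_A+V_C$, where
$$V_A=\bigl(\zeta,\ \tfrac{\zeta'+\zeta''}2-3584,\ \zeta''\bigr),\qquad V_C=\bigl(\alpha,\ \tfrac{\alpha+\alpha'}2,\ \alpha''\bigr).$$
Again it suffices to insert $r_1,\dots,r_9$ and their mirror images.

*Case 3.a: $A=G_1$.* Here $V_A=(1249,-543,4833)$. If $C=G_1$, the piece is $G_2$. If $C$ has vector $r_2$ or $r_5$, mirrored or not, then $V\ge r_6$. If it has $r_6$, mirrored or not, then $V\ge r_5$. In all other cases $V_A+V_C\ge(1249,2885,14499)\ge r_6$.

*Case 3.b: $A$ has a mirrored vector $r_j$ with $j\ge2$.* Then $V_A\ge(1955,1602,9666)$, and so $V\ge r_6$.

*Case 3.c: $A$ has the vector $r_j$ with $j\ge5$.* Then $V_A\ge r_j$.

*Case 3.d: $A$ has the vector $r_2$, $r_3$ or $r_4$.* Each $V_C$ dominates one of the column heads below. The entries name a vector dominated by the sum.

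| $V_A$ | $(706,1249,4833)$ | $(68,3428,14499)$ | $(0,17920,64512)$ |
|---|---|---|---|
| $(706,2498,9666)$ | $r_6$ | $\mu_1$ | $\mu_1$ |
| $(163,7331,14499)$ | $\mu_1$ | $r_8$ | $r_8$ |
| $(68,9476,19332)$ | $r_8$ | $r_8$ | $\mu_4$ |

Thus $V\in\mathcal R$ unless the piece is $G_2$, $G_3$ or $G_4$. This completes the induction. ∎
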